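# On the Solvability Sets of Convex Quadratic Programming Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of right-hand sides for which a convex quadratic program with $m$ convex quadratic constraints in a real Hilbert space has a solution. If the quadratic part of the objective is a Legendre form, this set is empty or consists of all feasible right-hand sides. We prove that for every other objective operator of infinite rank, each $F_\sigma$ subset of $\mathbb R^m$ occurs. All these sets arise from one system of constraints, strictly feasible for every right-hand side, and with one real-analytic optimal value function. Only the linear term of the objective changes. No other sets occur when every right-hand side is feasible. In particular, a program with one constraint can be solvable exactly when its right-hand side is rational. Arbitrary $F_\sigma$ sets also appear, within an interval of right-hand sides, in a boundary control problem for the Laplace equation.

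## 1. Introduction

In Euclidean spaces, solution existence for convex quadratic programs is well understood. The theorem of Frank and Wolfe [7] extends to convex objectives under convex quadratic constraints, so a finite infimum is attained [1, 12]. Finiteness can be read from recession directions, as Eaves [6] showed for linear constraints. For quadratic constraints, see Terlaky [15], Caron and Obuchowska [4], Kim, Tam and Yen [11], and Nguyen, Nguyen and Sheu [13]. Once the program is feasible, the answer does not depend on the right-hand sides of the constraints.

In Hilbert spaces, Bonnans and Shapiro [3, Theorem 3.128] obtained an existence theorem under linear constraints by assuming that the objective is given by a Legendre form. Dong and Tam [5] treated convex quadratic constraints, assuming either the Legendre property or that all operators have finite rank. They showed by an example that a finite infimum need not be attained in general, and they asked for a verifiable necessary and sufficient condition for solution existence. For one constraint and indefinite operators, Gonzalez Zerbo, Maestripieri and Martínez Pería [8] characterized solvability for all data in prescribed subspaces.

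An unattained infimum does not exclude a better existence criterion, in which recession conditions are supplemented by, say, conditions on the ranges of the operators. Our purpose is to determine how far such a theory can go. We do so by studying the *solvability set*, which consists of the right-hand sides for which a solution exists.

For a Legendre objective, a finite test that does not involve the right-hand side decides whether a feasible program is solvable (Theorem 3.1). This answers the question of [5] in the Legendre setting. The test is the finite-dimensional procedure of [4], carried out in the kernel of the objective operator, and we claim no novelty for its idea.

Our main result, Theorem 3.3, concerns every non-Legendre objective operator of infinite rank. For each such operator, the solvability set can be any $F_\sigma$ set, while the constraints and the optimal value function are held fixed and the Slater condition holds everywhere. This is the largest possible class. Together with the finite-rank case, it shows that Legendre forms are exactly the objective forms for which solvability of feasible programs is always independent of the right-hand side (Corollary 3.7).

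Three further results locate the phenomenon. It occurs in an explicit boundary control problem for the Laplace equation (Theorem 3.8). Without the Slater condition, three constraints suffice to produce any $G_{\delta\sigma}$ set along a curve, and this Borel class is optimal (Proposition 3.2 and Theorem 3.9). If all operators commute, the number of connected components of the solvability set is bounded in terms of the number of constraints (Theorem 3.10). Diagonal examples therefore cannot reveal the phenomenon.

The nearest result of this kind known to us belongs to operator theory. Nikol'skaya [14] proved that every $F_\sigma$ subset of the plane is the point spectrum of a linear operator in a separable Hilbert space. We do not use that theorem. In our setting the operators must be positive semidefinite, one of them is prescribed, and the parameter enters through a Lagrange multiplier.

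Section 2 fixes the notation and collects auxiliary facts. Section 3 contains the results and their proofs. Section 4 gives a summary and an open question.

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, and $T,T_1,\dots,T_m$ are bounded, self-adjoint, positive semidefinite operators on $\mathcal H$. In Euclidean spaces we write $a\cdot b$ and $|a|$ for the scalar product and the norm. An $F_\sigma$ set is a countable union of closed sets. A $G_{\delta\sigma}$ set is a countable union of countable intersections of open sets.

**Definition 2.1.** (See [9]) The form $Q(x)=\langle x,Tx\rangle$ is a *Legendre form* if it is weakly lower semicontinuous and if $x^k\rightharpoonup x$ together with $Q(x^k)\to Q(x)$ implies $x^k\to x$.

Weak lower semicontinuity is automatic here, because $Q$ is convex and continuous. The following facts are standard.

**Proposition 2.2.**

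(a) *$Q$ is a Legendre form if and only if $\dim\ker T<\infty$ and $Q(x)\ge\mu\|x\|^2$ on $(\ker T)^\perp$ for some $\mu>0$.*

(b) *Suppose that $T$ has infinite rank and $Q$ is not a Legendre form. Then, after a bounded invertible linear change of variable, $T$ has an orthonormal basis of eigenvectors. Infinitely many of them have positive eigenvalues and, for each $\eta>0$, infinitely many have eigenvalues less than $\eta$.*

*Proof.* (a) If $x^k\rightharpoonup x$ and $Q(x^k)\to Q(x)$, then $Q(x^k-x)\to0$. The two conditions then give $x^k\to x$. If one of them fails, there are unit vectors $x^k\rightharpoonup0$, lying in $\ker T$ or in $(\ker T)^\perp$ respectively, with $Q(x^k)\to0$.

(b) Put $\rho(0)=1$ and $\rho(t)=(2^k/t)^{1/2}$ for $2^{k-1}<t\le2^k$, $k\in\mathbb Z$. The operator $R=\rho(T)$ is bounded and invertible. Moreover, $RTR$ vanishes on $\ker T$ and is multiplication by $2^k$ on the spectral subspace of $T$ for $(2^{k-1},2^k]$. Hence it has an orthonormal eigenbasis. It has infinite rank and its form is not a Legendre form, so the rest follows from (a). $\square$

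For $r\in\mathbb R^m$ we consider the problem

$$
(\mathrm{CQP}_r)\qquad
\begin{aligned}
&\min\ f(x):=\tfrac12\langle x,Tx\rangle+\langle c,x\rangle\\
&\ \text{s.t.}\ \ q_i(x):=\tfrac12\langle x,T_ix\rangle+\langle c_i,x\rangle\le r_i,\quad i\in I:=\{1,\dots,m\},
\end{aligned}
$$

where $c,c_i\in\mathcal H$. We call this family of problems a *program*, and $T$ its *objective operator*. Put $q=(q_1,\dots,q_m)$. Let $F(r)$ be the constraint set and $f^*(r)\in[-\infty,\infty]$ the optimal value.

**Definition 2.3.** The *feasibility set* and the *solvability set* of the program are

$$
D=\{r\in\mathbb R^m\mid F(r)\ne\emptyset\},\qquad
S=\{r\in\mathbb R^m\mid(\mathrm{CQP}_r)\text{ has a solution}\}.
$$

The set $D$ and the function $f^*$ are convex. The interior of $D$ consists of those $r$ for which the Slater condition holds.

We shall need two approximation lemmas. The first goes back to Baire.

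**Lemma 2.4.** *Every lower semicontinuous function $p\colon\mathbb R^m\to[0,\infty]$ can be written as $p=\sum_{k\ge1}h_k^2$ with uniformly continuous $h_k\ge0$. In particular, for every $F_\sigma$ set $A\subset\mathbb R^m$ there are such functions with*

$$
A=\Big\{r\ \Big|\ \sum_kh_k(r)^2<\infty\Big\}.\tag{2.1}
$$

*Proof.* The Lipschitz functions $p_k(r)=\min\{k,\inf_s(p(s)+k|r-s|)\}$ increase to $p$. Put $p_0=0$ and $h_k=(p_k-p_{k-1})^{1/2}$. If $A$ is an increasing union of closed sets $A_k$, apply this to $p=\sum_k\mathbf 1_{\mathbb R^m\setminus A_k}$. $\square$

Let $\Lambda=(0,\infty)^m$, and fix a dense sequence $(b^j)_{j\ge1}$ in $[0,1]^m$. Let $\ell^n\in\mathbb Q^{d_n}$, $n\ge1$, be a list in which every nonzero rational vector of every finite length appears infinitely often. For $\lambda\in\Lambda$, put

$$
\phi_j(\lambda)=\frac1{1+b^j\cdot\lambda},\qquad
\pi_n(\lambda)=\sum_{j=1}^{d_n}\ell^n_j\phi_j(\lambda).
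$$

**Lemma 2.5.** *Let $\Omega\subset\Lambda$ be compact, $h\in C(\Omega)$ and $\eta>0$. Then $\max_\Omega|\pi_n-h|\le\eta$ for infinitely many $n$.*

*Proof.* It suffices to show that the $\phi_j$ span a dense subspace of $C(\Omega)$. Let a signed measure $\mu$ on $\Omega$ annihilate all of them. By continuity, $\int(1+t\,b\cdot\lambda)^{-1}d\mu(\lambda)=0$ for all $b\in[0,1]^m$ and $t\in[0,1]$. Expanding at $t=0$ gives $\int(b\cdot\lambda)^kd\mu=0$ for all $k\ge0$. Comparing coefficients in $b$, we see that all moments of $\mu$ vanish. Hence $\mu=0$. $\square$

## 3. Solution existence and the right-hand side

We begin with Legendre forms. For $J\subset I$, possibly empty, let

$$
C(J)=\{v\in\ker T\mid\langle c,v\rangle\le0,\ \text{and}\ T_iv=0,\ \langle c_i,v\rangle\le0\ \text{for all } i\in J\}.
$$

Define

$$
J_0=I,\qquad J_{k+1}=\{i\in J_k\mid\langle c_i,v\rangle=0\ \text{for all }v\in C(J_k)\}.
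$$

These sets decrease, and $J_{m+1}=J_m$. When $\ker T$ has finite dimension, they are found by finitely many linear programs in $\ker T$. In the next theorem, the equivalence of (i) and (ii) is [5, Theorem 3.2].

**Theorem 3.1** (Eaves-type Theorem)**.** *Suppose that $\langle x,Tx\rangle$ is a Legendre form and $r\in D$. The following statements are equivalent:*

(i) *$(\mathrm{CQP}_r)$ has a solution;*

(ii) *$f$ is bounded from below on $F(r)$;*

(iii) *$C(J)$ is a linear subspace for some $J\subset I$;*

(iv) *$C(J_m)$ is a linear subspace.*

*In particular, $S=\emptyset$ or $S=D$.*

*Proof.* Let $F_J=\{x\mid q_i(x)\le r_i,\ i\in J\}$. The implications (i)$\Rightarrow$(ii) and (iv)$\Rightarrow$(iii) are trivial.

Suppose that $N=C(J)$ is a subspace. We claim that $f$ attains its infimum on $F_J$, which gives (iii)$\Rightarrow$(ii). The functions $f$ and $q_i$, $i\in J$, are invariant under translations by $N$. By weak compactness, it is therefore enough to show that the sublevel sets of $f$ on $F_J\cap N^\perp$ are bounded.

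Assume that one of them contains a sequence with $\|x^k\|\to\infty$, and put $v^k=x^k/\|x^k\|$. Then $\langle v^k,Tv^k\rangle\to0$. By Proposition 2.2(a), a subsequence converges strongly to a unit vector $v\in\ker T\cap N^\perp$. Dividing the inequalities for $f(x^k)$ and $q_i(x^k)$ by $\|x^k\|^2$ and by $\|x^k\|$, we obtain $v\in C(J)=N$. This contradiction proves the claim.

Now assume (ii). We show by induction that $f(F_{J_k})=f(F(r))$ for all $k$. If this holds for $k$, then $f$ is bounded from below on $F_{J_k}$, so $\langle c,\cdot\rangle$ vanishes on $C(J_k)$. By adding vectors of $C(J_k)$, we find $v\in C(J_k)$ with $\langle c_i,v\rangle<0$ for all $i\in J_k\setminus J_{k+1}$. For $x\in F_{J_{k+1}}$ and large $t$ we have $x+tv\in F_{J_k}$ and $f(x+tv)=f(x)$. This completes the induction.

The functionals $\langle c,\cdot\rangle$ and $\langle c_i,\cdot\rangle$, $i\in J_m$, all vanish on $C(J_m)$, which gives (iv). By the claim, $f(F(r))=f(F_{J_m})$ has a least element, which gives (i). $\square$

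For arbitrary operators, the following restrictions remain.

**Proposition 3.2.** *For every program, $S\cap\operatorname{int}D$ is an $F_\sigma$ set and $S$ is a $G_{\delta\sigma}$ set.*

*Proof.* Put $f_k^*(r)=\inf\{f(x)\mid x\in F(r),\ \|x\|\le k\}$. By weak compactness, this infimum is attained when finite, $f_k^*$ is lower semicontinuous, and $\{f_k^*<\infty\}$ is closed.

On $\operatorname{int}D$, the convex function $f^*$ is either identically $-\infty$ or finite and continuous. Hence each set $\{r\in\operatorname{int}D\mid f_k^*(r)\le f^*(r)\}$ is closed in $\operatorname{int}D$. Their union is $S\cap\operatorname{int}D$, which proves the first assertion.

Local solutions of a convex problem are global, so $S=\bigcup_k\{f^*_{k+1}=f^*_k<\infty\}$. The second assertion follows because

$$
\{f^*_{k+1}<f^*_k\}=\bigcup_{a\in\mathbb Q}\big(\{f^*_{k+1}\le a\}\cap\{f^*_k>a\}\big)
$$

is an $F_\sigma$ set. $\square$

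We now prove our main result.

**Theorem 3.3** (Universality Theorem 1)**.** *Let $m\ge1$. Suppose that $T$ has infinite rank and that $\langle x,Tx\rangle$ is not a Legendre form. Then there are convex quadratic constraint functions $q_1,\dots,q_m$, a vector $\bar c\in\mathcal H$ and a real-analytic function $V\colon\mathbb R^m\to\mathbb R$ with the following properties:*

(a) *$D=\mathbb R^m$ and $\ker T\cap\ker T_1\cap\dots\cap\ker T_m=\{0\}$.*

(b) *For $c=\bar c$ one has $f^*=V$ and $S=\mathbb R^m$.*

(c) *For every $F_\sigma$ set $A\subset\mathbb R^m$ and every $\eta>0$, there is $c\in\mathcal H$ with $\|c-\bar c\|<\eta$ such that $f^*=V$ and $S=A$.*

*Proof.* The statement is invariant under bounded invertible changes of variable. We may therefore assume that $T$ has an eigenbasis as in Proposition 2.2(b). Select pairwise disjoint infinite sequences $\mathcal E_+,\mathcal E_0,\mathcal E_1,\dots,\mathcal E_m$ of basis vectors as follows. The vectors of $\mathcal E_+$ have positive eigenvalues. For $0\le i\le m$ and $k\geq1$, the $k$-th vector of $\mathcal E_i$ has an eigenvalue $\theta_{ik}\le4^{-k}$.

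We shall write $\mathcal H=\bigoplus_{n\ge0}\mathcal H_n$, where each block $\mathcal H_n$ is the closed span of some basis vectors. The functions $f$ and $q_i$ will be the sums of their restrictions to the blocks. The vector $c$ will depend on a set $M$ of positive integers, but the $q_i$ will not. For $\lambda\in\Lambda$, put $L_\lambda=f+\lambda\cdot q$.

*Step 1: The blocks $\mathcal H_n$, $n\ge1$.* Take two disjoint sets of $d_n$ unused vectors from $\mathcal E_+$, with spans $Y_n$ and $Y'_n$. Let $\sigma_n\in(0,1]$ be a lower bound for their eigenvalues. Use coordinates $y,y'\in\mathbb R^{d_n}$ on these spaces, scaled so that

$$
\langle x,Tx\rangle=|y|^2+|y'|^2\ge\sigma_n\|x\|^2\quad\text{on }Y_n\oplus Y_n'.
$$

Put $\varepsilon_n=2^{-n}(\sigma_n/d_n)^{1/2}$, $a=\ell^n/\varepsilon_n$ and $\hat a=a/|a|$. Choose an unused vector $e_n\in\mathcal E_0$ whose eigenvalue $\tau$ satisfies $\tau|a|^2\le1$. Let

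$$
\mathcal H_n=Y_n\oplus Y_n'\oplus\mathbb Re_n,\qquad z=\langle e_n,x\rangle,\qquad\kappa=(1-\tau|a|^2)^{1/2}.
$$

Replace $(y,z)$ by coordinates $(u,w)\in\mathbb R^{d_n}\times\mathbb R$, where

$$
y=u+\big((\kappa-1)\,\hat a\cdot u-\tau|a|w\big)\hat a,\qquad z=a\cdot u+\kappa w.\tag{3.1}
$$

This map leaves the component orthogonal to $a$ unchanged. It acts on $(\hat a\cdot u,w)$ by the matrix

$$
\begin{pmatrix}\kappa&-\tau|a|\\ |a|&\kappa\end{pmatrix},
$$

whose determinant is $1$. Hence it is invertible, and a direct calculation gives $|y|^2+\tau z^2=|u|^2+\tau w^2$. Thus

$$
\langle x,Tx\rangle=|u|^2+|y'|^2+\tau w^2\quad\text{on }\mathcal H_n.\tag{3.2}
$$

Choose $\delta_n>0$ such that $\delta_nw^2\le\|x\|^2$ on $\mathcal H_n$. On this block, define

$$
q_i(x)=\frac12\sum_{j=1}^{d_n}b^j_i\big(u_j^2+(y_j')^2\big)+\frac{\delta_n}2w^2,\qquad
\langle c,x\rangle=\begin{cases}-\varepsilon_n\sum_ju_j&\text{if }n\in M,\\-\varepsilon_n\sum_jy'_j&\text{if }n\notin M.\end{cases}
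$$

By (3.2), for $x\in\mathcal H_n$ we have

$$
0\le2q_i(x)\le(\|T\|+1)\|x\|^2,\qquad|\langle c,x\rangle|\le2^{-n}\|T\|^{1/2}\|x\|.\tag{3.3}
$$

The function $L_\lambda$ is strictly convex on $\mathcal H_n$ and diagonal in the coordinates $(u,y',w)$. Its unique minimizer $x_n(\lambda)$ has $w=0$. If $n\in M$, it has $u_j=\varepsilon_n\phi_j(\lambda)$ and $y'=0$. If $n\notin M$, it has $y'_j=\varepsilon_n\phi_j(\lambda)$ and $u=0$. In both cases,

$$
L_\lambda(x_n(\lambda))=-\frac{\varepsilon_n^2}2\sum_{j=1}^{d_n}\phi_j(\lambda),\qquad
q_i(x_n(\lambda))=\frac{\varepsilon_n^2}2\sum_{j=1}^{d_n}b_i^j\phi_j(\lambda)^2.\tag{3.4}
$$

Since $|y|\le|u|$ when $w=0$, the component of $x_n(\lambda)$ in $Y_n\oplus Y_n'$ has norm at most $\varepsilon_n(d_n/\sigma_n)^{1/2}=2^{-n}$. By (3.1), its remaining coordinate is

$$
\langle e_n,x_n(\lambda)\rangle=\begin{cases}\pi_n(\lambda)&\text{if }n\in M,\\0&\text{if }n\notin M.\end{cases}\tag{3.5}
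$$

Thus $M$ affects the norm of the minimizer but not the values (3.4).

*Step 2: The block $\mathcal H_0$.* Let $\mathcal H_0$ be the closed span of the basis vectors not used in Step 1. We may assume that these include $m$ vectors of $\mathcal E_+$. Denote their coordinates by $\xi_1,\dots,\xi_m$, scaled so that they contribute $\sum_i\xi_i^2$ to $\langle x,Tx\rangle$. Let $\zeta_{ik}$ be the coordinates along $\mathcal E_i$, $i\in I$, and let $\tilde x$ be the remaining component of $x\in\mathcal H_0$. On $\mathcal H_0$, define

$$
q_i(x)=\xi_i+\frac12\sum_k\zeta_{ik}^2+\frac12\|\tilde x\|^2,\qquad
\langle c,x\rangle=-\sum_{i\in I}\sum_k2^{-k}\zeta_{ik}.
$$

The unique minimizer $x_0(\lambda)\in\mathcal H_0$ of $L_\lambda$ is given by

$$
\xi_i=-\lambda_i,\qquad\zeta_{ik}=\frac{2^{-k}}{\theta_{ik}+\lambda_i},\qquad\tilde x=0.\tag{3.6}
$$

By (3.3), we have defined bounded positive semidefinite operators $T_i$ and vectors $c,c_i\in\mathcal H$. The coordinates $\xi_i$ show that $D=\mathbb R^m$. The operator $T+\sum_iT_i$ is injective on every block. This proves (a).

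*Step 3: The dual function.* Put $\Theta(\lambda)=\sum_{n\ge0}L_\lambda(x_n(\lambda))$. By (3.4) and (3.6),

$$
\Theta(\lambda)=-\frac12\sum_{i\in I}\Big(\lambda_i^2+\sum_k\frac{4^{-k}}{\theta_{ik}+\lambda_i}\Big)-\frac12\sum_{n\ge1}\varepsilon_n^2\sum_{j=1}^{d_n}\phi_j(\lambda).
$$

This function does not depend on $M$. Since $d_n\varepsilon_n^2\le4^{-n}$, the series converge locally uniformly for complex $\lambda$ with all $\operatorname{Re}\lambda_i>0$. Hence $\Theta$ is real-analytic, and termwise differentiation gives

$$
\nabla\Theta(\lambda)=\sum_{n\ge0}q(x_n(\lambda)).\tag{3.7}
$$

Moreover, $\Theta(\lambda)+|\lambda|^2/2$ is concave, so the Hessian of $\Theta$ is negative definite.

Because $\theta_{ik}\le4^{-k}$, the sum over $k$ tends to infinity as $\lambda_i\downarrow0$. Consequently, for each $r\in\mathbb R^m$, the function $\Theta(\lambda)-\lambda\cdot r$ tends to $-\infty$ as $\lambda$ leaves the compact subsets of $\Lambda$. It therefore has a unique maximizer $\lambda(r)$, characterized by $\nabla\Theta(\lambda(r))=r$. By the inverse function theorem, $r\mapsto\lambda(r)$ is a real-analytic diffeomorphism of $\mathbb R^m$ onto $\Lambda$. Define

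$$
V(r)=\Theta(\lambda(r))-\lambda(r)\cdot r.
$$

*Step 4: Values and solutions.* Fix $r$ and put $\lambda=\lambda(r)$. For $x\in F(r)$,

$$
f(x)\ge L_\lambda(x)-\lambda\cdot r\ge\Theta(\lambda)-\lambda\cdot r=V(r).\tag{3.8}
$$

Let $s^k=\sum_{n=0}^kx_n(\lambda)$. The terms of (3.7) with $n\ge1$ are nonnegative, so $s^k\in F(r)$ and $q(s^k)\to r$. Since $L_\lambda(s^k)\to\Theta(\lambda)$, we get $f(s^k)\to V(r)$. Hence $f^*=V$.

A solution gives equality in (3.8), so its component in each block $\mathcal H_n$ must be $x_n(\lambda)$. Conversely, if $\sum_n\|x_n(\lambda)\|^2<\infty$, then $s^k$ converges to a solution. By Step 1, we conclude that

$$
r\in S\iff\sum_{n\in M}\pi_n(\lambda(r))^2<\infty,\tag{3.9}
$$

and that the solution is unique when it exists. Let $\bar c$ be the vector corresponding to $M=\emptyset$. Then (b) holds.

*Step 5: The choice of $M$.* Take functions $h_k$ satisfying (2.1). Apply Lemma 2.5 to $h_k\circ\nabla\Theta$ on the compact set $\{\lambda(r)\mid|r|\le k\}$. This gives integers $n_1<n_2<\cdots$, with $n_1$ as large as we wish, such that

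$$
|\pi_{n_k}(\lambda(r))-h_k(r)|\le2^{-k}\quad\text{whenever }|r|\le k.\tag{3.10}
$$

Let $M=\{n_1,n_2,\dots\}$. For each fixed $r$, the two sequences in (3.10) differ by a square summable sequence. Thus (2.1) and (3.9) give $S=A$. Finally, (3.3) gives $\|c-\bar c\|\le2^{2-n_1}\|T\|^{1/2}$, which is less than $\eta$ for large $n_1$. $\square$

**Example 3.4.** Let $Tx=(x_n/n^n)_{n\ge1}$ on $\ell^2$, as in [5, Example 3.3]. There is a program with this objective operator and one constraint that is strictly feasible for every $r\in\mathbb R$, has a real-analytic optimal value function, and is solvable if and only if $r$ is rational. By Proposition 3.2, the rationals cannot be replaced by the irrationals, which do not form an $F_\sigma$ set.

**Remark 3.5.** In Theorem 3.3 one has $C(I)=\{0\}$, so the recession conditions (3.19) and (3.20) of [5] hold. More generally, for such $T$, no condition on $T,T_i,c,c_i$ alone can characterize solvability of feasible problems, because it cannot distinguish one right-hand side from another. Nor is solvability determined by $T$, the constraint set, and the functions $f^*$ and $\Theta$, since these are the same for all $A$.

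The remaining non-Legendre objective operators have finite rank. They require a second constraint.

**Proposition 3.6.** *Suppose that $\dim\mathcal H=\infty$ and $T$ has finite rank.*

(a) *If $m=1$, then $S$ is a finite union of points and intervals.*

(b) *If $m\ge2$ and $A\subset\mathbb R^{m-1}$ is an $F_\sigma$ set, then some program with objective operator $T$ has $D=\mathbb R^m$ and $S=A\times\mathbb R$.*

*Proof.* (a) The objective depends only on the orthogonal projection of $x$ onto the finite-dimensional space $X=\operatorname{ran}T+\mathbb Rc$. For $u\in X$, put $\gamma(u)=\inf_{w\in X^\perp}q_1(u+w)$. This convex function is either identically $-\infty$ or finite.

In the finite case, $\gamma$ is the pointwise limit of the net of corresponding infima over the finite-dimensional subspaces of $X^\perp$. Each of these is a polynomial in $u$ of degree at most two, and hence so is $\gamma$.

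The infimum is attained exactly when $T_1u+c_1\in X+T_1(X^\perp)$. This condition defines an affine subspace $X_0\subset X$, possibly empty. The projection of $F(r)$ onto $X$ is therefore

$$
\{u\in X\mid\gamma(u)<r\}\cup\{u\in X_0\mid\gamma(u)=r\}.
$$

By the Tarski–Seidenberg theorem [2, Section 2.2], $S$ is a semialgebraic subset of $\mathbb R$.

(b) Choose a subspace $\mathbb Re\oplus\mathcal H'\subset\ker T$ with $\|e\|=1$ and $\mathcal H'\cong\ell^2$. Let $t=\langle e,x\rangle$, and let $x'$ be the component of $x$ in $\mathcal H'$. Theorem 3.3 gives an everywhere feasible program $f',q'_1,\dots,q'_{m-1}$ on $\mathcal H'$ with solvability set $A$. Take

$$
f(x)=\tfrac12\langle x,Tx\rangle+t,\qquad q_i(x)=q_i'(x')\ \ (i<m),\qquad q_m(x)=f'(x')-t.
$$

Minimizing over all variables except $x'$ returns the former program, with its objective shifted by $-r_m$. $\square$

**Corollary 3.7** (Dichotomy)**.**

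(a) *$\langle x,Tx\rangle$ is a Legendre form if and only if every program with objective operator $T$ satisfies $S=\emptyset$ or $S=D$.*

(b) *Let $T$ have infinite rank, fix $m\ge1$, and consider the programs with objective operator $T$ and $D=\mathbb R^m$. If $\langle x,Tx\rangle$ is a Legendre form, each of their solvability sets is $\emptyset$ or $\mathbb R^m$. Otherwise, their solvability sets are exactly the $F_\sigma$ subsets of $\mathbb R^m$.*

*Proof.* Combine Theorems 3.1 and 3.3 with Propositions 3.2 and 3.6(b). $\square$

The constraints in Theorem 3.3 were built for the purpose. We next show that the same behavior occurs with classical operators. For a boundary control $x\in L_2(\mathbb R)$, let

$$
u_x(\xi,t)=\frac1\pi\int_{\mathbb R}\frac{t\,x(s)}{(\xi-s)^2+t^2}\,ds
$$

be its harmonic extension to the half-plane $t>0$. We observe the field $(Kx)(t)=-\partial_tu_x(0,t)$ for $1\le t\le2$. Given a target $y\in L_2(1,2)$, consider

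$$
\min_{x\in L_2(\mathbb R)}\ \int_1^2(Kx-y)^2\,dt\quad\text{subject to}\quad\int_1^2t^2(Kx)^2\,dt\le r.\tag{3.11}
$$

Up to a constant in the objective, this is a problem $(\mathrm{CQP}_r)$ with one constraint. It satisfies the Slater condition for $r>0$. In the next theorem and its proof, $\|\cdot\|$ is the norm of $L_2(1,2)$.

**Theorem 3.8** (Universality Theorem 2)**.** *Let $A\subset(0,1)$ be an $F_\sigma$ set, let $y^0\in L_2(1,2)$ satisfy $\|ty^0\|>1$, and let $\varepsilon>0$. There is a target $y\in\operatorname{ran}K$ with $\|y-y^0\|<\varepsilon$ such that, for $0<r<1$, problem (3.11) has a solution if and only if $r\in A$.*

*Proof.* Let $W=L_2((0,\infty),s^{-2}ds)$ and $(\mathcal L\psi)(t)=\int_0^\infty e^{-st}\psi(s)\,ds$. The operator $\mathcal L\colon W\to L_2(1,2)$ is bounded. With the unitary Fourier transform,

$$
(Kx)(t)=\sqrt{2/\pi}\int_0^\infty se^{-st}\operatorname{Re}\hat x(s)\,ds.
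$$

Hence $\operatorname{ran}K=\mathcal L(W)$. This range is dense, because a function $g$ orthogonal to it satisfies $\int_1^2e^{-st}g(t)\,dt=0$ for all $s>0$.

*Step 1: An existence criterion.* Let $y=\mathcal L\psi$, where $\psi\in W$ and $\|ty\|>1$. For $\omega>0$, put

$$
y_\omega(t)=\frac{\omega^2y(t)}{\omega^2+t^2},\qquad R_\psi(\omega)=\|ty_\omega\|^2.
$$

The function $R_\psi$ is an increasing bijection of $(0,\infty)$ onto $(0,\|ty\|^2)$. It depends continuously on $\psi\in W$, uniformly in $\omega$.

Let $r=R_\psi(\omega)$. The function $y_\omega$ is the unique minimizer of $\|g-y\|^2+\omega^{-2}\|tg\|^2$ over $g\in L_2(1,2)$. It is therefore the unique minimizer of $\|g-y\|^2$ subject to $\|tg\|^2\le r$. By density and rescaling, the latter infimum is unchanged if $g$ is restricted to $\operatorname{ran}K$. Thus (3.11) is solvable if and only if $y_\omega\in\operatorname{ran}K$.

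Now $y_\omega=\mathcal L(G_\omega\psi)$, where

$$
(G_\omega\psi)(s)=\omega\int_0^s\sin(\omega(s-\sigma))\,\psi(\sigma)\,d\sigma
$$

is continuous and has polynomial growth. By analyticity and uniqueness of the Laplace transform,

$$
R_\psi(\omega)\in S\iff G_\omega\psi\in W.\tag{3.12}
$$

*Step 2: Small perturbations with prescribed response.* Let $\chi$ be a real continuous function supported in $[0,a]$. Put $\tilde\chi(\omega)=\int e^{-i\omega s}\chi(s)\,ds$ and $\chi_\beta(s)=\sqrt{2\beta}\,\chi(s-\beta)$. Then $\|\chi_\beta\|_W^2=O(1/\beta)$ as $\beta\to\infty$.

The function $G_\omega\chi_\beta$ vanishes for $s\le\beta$, and its absolute value is at most $\sqrt{2\beta}\,\omega\int|\chi|$. For $s\ge\beta+a$ it equals $\sqrt{2\beta}\,\omega\operatorname{Im}(e^{i\omega(s-\beta)}\tilde\chi(\omega))$. Integration by parts gives

$$
\int_b^\infty\frac{\sin^2(\omega s+\vartheta)}{s^2}\,ds=\frac1{2b}+O\Big(\frac1{\omega b^2}\Big)
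$$

uniformly in $\vartheta$. It follows that

$$
\|G_\omega\chi_\beta\|_W\to\omega|\tilde\chi(\omega)|\quad\text{as }\beta\to\infty,\tag{3.13}
$$

uniformly on compact subsets of $(0,\infty)$.

On a compact interval in $(0,\infty)$, every continuous $h\ge0$ is a uniform limit of functions $\omega|\tilde\chi(\omega)|$. Indeed, approximate $h(\omega)/\omega$ by a smooth even function with compact support. Its inverse Fourier transform is real and integrable, so it can be approximated in $L_1$ by a real continuous function with compact support. Translating that support into $[0,\infty)$ does not change the modulus of the transform.

*Step 3: The target.* Take $h_k$ as in (2.1). Choose $\psi^0\in C_c(0,\infty)$ and $\eta_0>0$ such that $\|\mathcal L\psi-y^0\|<\varepsilon$ and $\|t\mathcal L\psi\|>1$ whenever $\|\psi-\psi^0\|_W\le\eta_0$. Put $\beta_0=0$.

Suppose that $\psi^{k-1}\in C_c(0,\infty)$, $\eta_{k-1}$ and $\beta_{k-1}$ have been chosen. Since $h_k$ is uniformly continuous, there is $\eta_k\in(0,\eta_{k-1}/2]$ such that

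$$
\sup_{\omega>0}|h_k(R_\psi(\omega))-h_k(R_{\psi^{k-1}}(\omega))|\le2^{-k}\quad\text{if }\|\psi-\psi^{k-1}\|_W\le\eta_k.\tag{3.14}
$$

By Step 2, we can choose first $\chi$ and then $\beta_k\ge\beta_{k-1}+1$ so that $\psi^k=\psi^{k-1}+\chi_{\beta_k}$ satisfies $\|\psi^k-\psi^{k-1}\|_W\le\eta_k/2$ and, for all $\omega\in[1/k,k]$,

$$
\Big|\|G_\omega(\psi^k-\psi^{k-1})\|_W-h_k(R_{\psi^{k-1}}(\omega))\Big|\le2^{-k},\qquad
\|\mathbf 1_{[\beta_k,\infty)}G_\omega\psi^{k-1}\|_W\le2^{-k}.\tag{3.15}
$$

The last inequality holds for large $\beta_k$ because $|G_\omega\psi^{k-1}|\le k\int|\psi^{k-1}|$.

The sequence $\psi^k$ converges in $W$ to some $\psi$, and $\|\psi-\psi^{k-1}\|_W\le\eta_k$ for every $k\ge1$. Let $y=\mathcal L\psi$. Then $\|y-y^0\|<\varepsilon$ and $\|ty\|>1$.

Since $\psi=\psi^k$ on $(0,\beta_{k+1})$, we have

$$
\mathbf 1_{[\beta_k,\beta_{k+1})}G_\omega\psi
=G_\omega(\psi^k-\psi^{k-1})+\mathbf 1_{[\beta_k,\infty)}G_\omega\psi^{k-1}-\mathbf 1_{[\beta_{k+1},\infty)}G_\omega\psi^k.
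$$

Fix $r\in(0,1)$ and write $r=R_\psi(\omega)$. By (3.14) and (3.15), the $W$-norm of the left-hand side differs from $h_k(r)$ by at most $4\cdot2^{-k}$ once $k\ge\max\{\omega,1/\omega\}$. The function $G_\omega\psi$ is continuous and vanishes near $0$. Hence it belongs to $W$ if and only if $\sum_kh_k(r)^2<\infty$. The assertion follows from (2.1) and (3.12). $\square$

The second bound in Proposition 3.2 is also optimal.

**Theorem 3.9.** *For every $G_{\delta\sigma}$ set $B\subset\mathbb R$, there are a program on $\ell^2$ with three constraints and a continuous injective curve $r\colon\mathbb R\to D$ such that $r(t)\in S$ if and only if $t\in B$. In particular, a solvability set need not be a countable intersection of $F_\sigma$ sets.*

*Proof.* Write $B=\bigcup_k\bigcap_{n\in N_k}O_n$, where the $O_n$, $n\ge1$, are open and the $N_k$ are sets of positive integers. The function $p=\sum_n3^{-n}\mathbf 1_{O_n}$ is lower semicontinuous, and $0\le p\le1$.

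The map $(s_n)\mapsto\sum_n3^{-n}s_n$ is continuous and injective on the compact space of $0$–$1$ sequences. Let $A_k$ be the image of the set of sequences with $s_n=1$ for all $n\in N_k$. Then $A=\bigcup_kA_k$ is an $F_\sigma$ set and $B=p^{-1}(A)$.

Write $p=\sum_kh_k^2$ by Lemma 2.4. Carry out the construction of Theorem 3.3 on $\ell^2$ with $m=1$, using these $h_k$ in (3.10). We obtain a program $f',q'$ with optimal value $V(t)$ and a unique solution $x(t)$ for every right-hand side $t$. Let $P$ be the orthogonal projection onto the closed span of the $e_{n_k}$. By (3.5),

$$
\|Px(t)\|^2=p(t)+g(t),\qquad g(t)=\sum_k\big(\pi_{n_k}(\lambda(t))^2-h_k(t)^2\big).
$$

By (3.10), the $k$-th term has absolute value at most $3\cdot2^{-k}$ for $|t|\le k$. Hence $g$ is continuous.

Let $f'',q''$ be a second program on $\ell^2$, with one constraint, feasibility set $\mathbb R$ and solvability set $-A$. On $\ell^2\oplus\ell^2$, consider

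$$
\min f''(x'')\quad\text{s.t.}\quad f'(x')\le r_1,\quad q'(x')\le r_2,\quad\|Px'\|^2+q''(x'')\le r_3.
$$

At $r(t)=(V(t),t,g(t))$, the first two constraints force $x'=x(t)$, and the third becomes $q''(x'')\le-p(t)$. This problem is feasible, and it is solvable exactly when $p(t)\in A$.

For the last assertion, choose $B$ that is not a countable intersection of $F_\sigma$ sets [10, Theorem 22.4]. $\square$

Finally, we show that these constructions need noncommuting operators.

**Theorem 3.10.** *If $T,T_1,\dots,T_m$ commute pairwise, then $S$ has fewer than $2^{1+m(m+1)/2}$ connected components. For $m=1$ it is a union of at most three intervals, possibly degenerate.*

*Proof.* Write $q_0=f$, $T_0=T$ and $c_0=c$. For the induction we allow a set $E\subset I$ of constraints with $T_i=0$ to be equalities. Let $k=|I\setminus E|$. We prove that $S$ is a union of at most $\nu_k$ connected sets, where

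$$
\nu_0=1,\qquad\nu_k=2^k+(2^k-1)\nu_{k-1}.
$$

Since $\nu_k+1\le2^k(\nu_{k-1}+1)$, this gives the theorem.

For nonempty $J\subset\{0\}\cup(I\setminus E)$, put $T_J=\sum_{i\in J}T_i$ and $N_J=\ker T_J$. By commutativity, $N_J$ and $N_J^\perp$ are invariant under all $T_i$. By the joint spectral theorem, $T_i=T_JU_i$ on $N_J^\perp$ for $i\in J$, where the $U_i$ are positive semidefinite and sum to the identity.

Let $\lambda\in(0,\infty)^J\times\mathbb R^E$. The operator $\sum_{i\in J}\lambda_iU_i$ is invertible. Hence $\sum_{i\in J\cup E}\lambda_iq_i$ has a minimizer exactly when $\sum_{i\in J\cup E}\lambda_ic_i\in\operatorname{ran}T_J$. These $\lambda$ form a convex set $\Lambda_J$. For them, the set of minimizers is $x(\lambda)+N_J$, where

$$
x(\lambda)=-\Big(\sum_{i\in J}\lambda_iU_i\Big)^{-1}T_J^{-1}\sum_{i\in J\cup E}\lambda_ic_i\in N_J^\perp.
$$

Here $T_J^{-1}$ is applied only on a finite-dimensional space, so $x(\lambda)$ is continuous. Thus $\Gamma_J=\{q(x(\lambda))\mid\lambda\in\Lambda_J\}$ is connected or empty. Moreover,

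$$
q_i(x(\lambda)+x')=q_i(x(\lambda))+q_i(x')\quad\text{for }x'\in N_J,\ 0\le i\le m.\tag{3.16}
$$

If $0\in J$, define the connected set

$$
S_J=\{q(x')+s\mid x'\in N_J,\ s\in[0,\infty)^m,\ s_i=0\text{ for }i\in(J\cup E)\setminus\{0\}\}.
$$

If $0\notin J$, let $S_J$ be the solvability set of the program restricted to $N_J$, with the constraints in $J\cup E$ imposed as equalities. By induction, it is a union of at most $\nu_{k-1}$ connected sets. There are $2^k$ sets $J$ of the first kind and $2^k-1$ of the second. It remains to show that

$$
S=\bigcup_J(\Gamma_J+S_J).
$$

Let $\bar x$ be a solution for $r$. No direction preserves the equalities and has negative derivative for $q_0$ and for all active inequalities. By Motzkin's theorem of the alternative, there are $J$ and $\lambda\in\Lambda_J$ such that $\bar x\in x(\lambda)+N_J$ and the constraints in $J\setminus\{0\}$ are active at $\bar x$. By (3.16), $r-q(x(\lambda))\in S_J$.

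Conversely, let $r=q(x(\lambda))+r'$ with $\lambda\in\Lambda_J$ and $r'\in S_J$. Take $x'$ from the definition of $S_J$ if $0\in J$, and let $x'$ solve the restricted problem for $r'$ otherwise. Put $\bar x=x(\lambda)+x'$. If $0\in J$, then $\bar x$ satisfies the Karush–Kuhn–Tucker conditions and is a solution.

If $0\notin J$, the minimum of $\sum_{i\in J\cup E}\lambda_iq_i$ equals $\sum_{i\in J\cup E}\lambda_ir_i$. Every feasible point therefore lies in $x(\lambda)+N_J$ and satisfies the constraints in $J$ with equality. By (3.16), $\bar x$ is again a solution. $\square$

## 4. Conclusions

For Legendre objectives, solvability of a feasible convex quadratic program is decided by a finite test that ignores the right-hand side. For every other objective operator of infinite rank, the solvability sets of everywhere feasible programs are exactly the $F_\sigma$ sets. An existence criterion of Eaves type beyond Legendre forms must therefore restrict the constraints or the linear terms as well.

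When $D\ne\mathbb R^m$, we have found the optimal general Borel class of $S$, but not a description of all sets that occur. This leaves the following question: for $m\ge2$, which pairs $(D,S)$ of subsets of $\mathbb R^m$ are the feasibility set and the solvability set of a convex quadratic program?
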